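# Obviously Strategyproof and Budget-Balanced Sharing in Large Networks with Private Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network utility maximization (NUM) describes how agents should share resources when each of them may both supply and consume. Zhang and Huang gave Nash mechanisms for NUM with private utilities and private constraints, and asked for group-strategyproof ones. We answer this question for large networks, assuming that each agent's resource budget can be enforced. Our mechanism offers standby contracts to $O(\sqrt I)$ of the $I$ agents and then lets the others trade one at a time with a market maker. For all concave utilities and convex constraints, it is individually rational, exactly budget balanced, and obviously strategyproof. It is therefore weakly group-strategyproof (without side payments). It meets inequality constraints exactly and equality constraints within $2^{-I^{1/4}}$.

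Suppose that agents are bounded, a Slater condition holds per capita, and the gain from sharing is proportional to $I$. If agents are approached in random order, the expected loss of network utility is then $O(\sqrt I)$, with a constant $e^{O(N\log N)}$ for $N$ system constraints. We prove two lower bounds for obviously strategyproof mechanisms. A loss of $\Omega(\sqrt I)$ is unavoidable on a single link. Under individual rationality and no deficit, the constant must be exponential in $N$.

## I. Introduction

### A. Motivations

In a fog network or a user-provided network, one agent may supply bandwidth only if she receives computation, while another does the reverse. These technical constraints are as private as the agents' utilities. Zhang and Huang [1] showed that misreporting them can be profitable, and designed the DeNUM and DyDeNUM Mechanisms for this setting. Their guarantees are equilibrium guarantees against a single deviator. They observed that collusion remains possible and left group-strategyproofness as an open problem.

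Some efficiency must be given up, since it conflicts with truthfulness, voluntary participation, and budget balance even for one buyer and one seller [2]. The natural goal is a relative loss that vanishes as the network grows.

Serving agents one at a time from a price menu resists collusion, because the first member of a coalition to deviate cannot gain. However, the designer of a sharing network may own no resources and no money. She cannot promise anything to the first agent before she knows what later agents can supply. If she collects all demands first and rations them afterwards, agents gain by hiding parts of their feasible sets.

**Question.** *Can a designer with no resources, no money, and no prior run a group-strategyproof and nearly efficient mechanism when both utilities and constraints are private?*

### B. Solution Approach and Contributions

We propose the Reserve-backed DeNUM (ReDeNUM) Mechanism. It asks each agent in a small group one yes-or-no question: would she, if called, take some budget in a given small cube at a given tax? She picks the point in the cube only when she is called, so she never chooses among trades that may later be cancelled. From the answers, the designer certifies that she can remove every imbalance up to some size at no net cost. She can then make firm offers to the other agents.

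Our main contributions are:

- *Protection against coalitions.* For every NUM problem of Section IV, the mechanism is obviously strategyproof, weakly group-strategyproof, individually rational, and budget balanced. Inequality constraints hold exactly, and equality constraints hold within $2^{-I^{1/4}}$ (Theorem 1). Each agent sends at most one bit and one vector.
- *Vanishing relative loss.* On regular problems (Definition 1) with a fixed number of constraints, a random order of agents gives a $1-O(1/\sqrt I)$ fraction of the optimal gain. Arbitrary complementarities are allowed, and the mechanism need not know the regularity parameters (Theorem 2).
- *Optimal rate.* Every feasible obviously strategyproof mechanism loses $\Omega(\sqrt I)$ on some regular single-link problem, even with subsidies (Theorem 3).
- *The cost of many resources.* There are populations that can share efficiently once $I$ is of order $\log N$, but for which feasible, obviously strategyproof, individually rational mechanisms without deficit need $I=e^{\Omega(N)}$ to trade with constant probability (Theorem 4).

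Section II reviews the literature, and Section III gives an example. Section IV states the model. Sections V and VI present and analyze the mechanism, Section VII gives the lower bounds, and Section VIII concludes. Longer proofs are in the Appendix.

## II. Literature Review

### A. Mechanism Design for NUM Problems

We use the model of [1], and its idea of assigning budgets within which agents choose their own actions. Zhang and Vasal [3] study a large-scale version with approximate incentive compatibility. Neither paper gives a guarantee against coalitions.

### B. Truthful Two-Sided Markets

McAfee's double auction [4] is truthful, has no deficit, and is asymptotically efficient. Extensions with clock implementations or weak group-strategyproofness include [5]–[7]. In all of them an agent's private information is one number.

Dominant-strategy mechanisms for richer types include Chu's padding method [8] and the MUDA and MIDA auctions [9], [10]. MIDA is closest to our setting. It needs gross-substitute valuations and sellers who each supply one kind of good. To our knowledge, no earlier mechanism combines weak group-strategyproofness, budget balance, and a vanishing relative loss when agents supply and consume privately known combinations of resources.

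### C. Obvious Strategyproofness and Borrowed Techniques

Li [11] introduced obvious strategyproofness and showed that it implies weak group-strategyproofness. Its limits in multi-parameter auctions are studied in [12], [13], and its use in multi-dimensional allocation in [14].

Our trading phase uses a cost-function market maker [15], analyzed by the drift-plus-penalty method [16] in a random order, as in online convex programming [17]. Our settlement uses Blackwell's approachability step [18]. Giving the surplus to an excluded agent follows Faltings [19]. Theorem 3 combines cycle inequalities [20] with the kind of value gap that makes online selection hard [21]. The standby reserve and the two lower bounds are the new parts.

## III. An Example of Manipulation under Rationing

**Example 1.** There are three resources, and the designer owns none. Positive entries denote consumption.

- Agent 1 divides her time between two modes. The first uses $(0,-1,1)$ and yields utility 2. The second uses $(1,-1,0)$ and yields utility 1.
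- Agent 2 can run any fraction of one mode, which uses $(-1,1,0)$ and yields utility 1.

Suppose that the designer posts zero prices, collects demands, and scales them down until they are feasible. A truthful agent 1 demands her first mode. Nobody supplies resource 3, so both demands are scaled to zero. If she hides the first mode, both demands are met and both agents gain 1.

Serving the agents in turn also fails, since neither can be given anything before the other has committed.

## IV. The Network Utility Maximization Problem

### A. System Model

There are $I$ agents and $N$ system constraints. Constraint $n$ has a relation $\trianglelefteq_n\in\{\le,=\}$ and a public capacity $c_n$. As in [1], $c_n\ge0$ for inequalities and $c_n=0$ for equalities. We write $\trianglelefteq$ for the coordinatewise relation and put $\bar c=c/I$.

Agent $i$ has a private type $\theta_i=(\mathcal X_i,U_i,h_i)$:

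- a compact convex action set $\mathcal X_i\ni0$;
- a continuous concave utility $U_i$;
- a continuous influence $h_i:\mathcal X_i\to\mathbb R^N$ with $h_i(0)=0$, whose inequality coordinates are convex and whose equality coordinates are affine.

A *budget* $y\in\mathbb R^N$ restricts her to actions with $h_i(x)\trianglelefteq y$. As in the DeNUM Mechanism, budgets are monitored and enforced. Her outside option is $U_i^{\rm out}=\max\{U_i(x):x\in\mathcal X_i,\ h_i(x)\trianglelefteq0\}$, and her value for a budget is
$$v_i(y)=\max\{U_i(x):x\in\mathcal X_i,\ h_i(x)\trianglelefteq y\}-U_i^{\rm out},$$
where $\max\emptyset=-\infty$. The function $v_i$ is concave and upper semicontinuous, with $v_i(0)=0$. With budget $y_i$ and tax $\pi_i$, her payoff is $v_i(y_i)-\pi_i$.

The optimal gain from sharing is
$$\mathrm{OPT}=\max\Big\{\sum_i\big(U_i(x_i)-U_i^{\rm out}\big):x_i\in\mathcal X_i,\ \sum_ih_i(x_i)\trianglelefteq c\Big\}.$$

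Let $\mathcal K=\{z:z\trianglelefteq0\}$. Its polar cone $\mathcal P$ consists of the vectors that are nonnegative in the inequality coordinates. Let $e(z)\in\mathcal P$ be $z$ with its negative inequality coordinates replaced by zero. Then $D(z)=\|e(z)\|$ is the Euclidean distance from $z$ to $\mathcal K$, and
$$D(z+\xi)\le\|e(z)+\xi\|\ \text{ for all }\xi,\qquad D(z+\xi)\le D(z)\ \text{ for }\xi\in\mathcal K.\tag{1}$$

### B. Desirable Mechanism Properties

A mechanism is a perfect-information game tree of finite depth, with budgets and taxes at its leaves and a prescribed strategy for every type. Perfect information is no restriction for obvious strategyproofness [12]. The type profiles whose play passes through a node form a product set. We call the types in its factors *consistent* with the node.

- **(E1) Efficiency.** The gain $\sum_iv_i(y_i)$ is close to OPT.
- **(E2) Individual Rationality.** Prescribed strategies give nonnegative payoffs.
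- **(E3) Strong Budget Balance.** $\sum_i\pi_i=0$ at every leaf.
- **(E4) Obvious Strategyproofness.** At every node that an agent can reach under her prescribed strategy, her worst payoff from continuing with it is at least her best payoff after any other move.
- **(T1) $\varepsilon$-Feasibility.** At every leaf, $\sum_iy_i-c$ is *$\varepsilon$-feasible*: its inequality coordinates are nonpositive, and its equality coordinates lie in $[-\varepsilon,\varepsilon]$.

A randomized mechanism draws a game before play begins. We require its properties (E2)–(E4) and (T1) to hold for every draw.

If the plays of profiles $\theta$ and $\theta'$ first differ at a move of agent $i$, then (E4) gives
$$v_i(y_i(\theta))-\pi_i(\theta)\ \ge\ v_i(y_i(\theta'))-\pi_i(\theta'),\tag{2}$$
where $v_i$ belongs to type $\theta_i$. Likewise, when a coalition deviates, the first member to change the play does not gain. Hence (E4) implies **weak group-strategyproofness**: no joint deviation makes all members of a coalition strictly better off [11].

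This guarantee holds draw by draw and does not cover side payments. Resisting side payments already forces posted prices in single-parameter auctions [22].

### C. Regularity Conditions

Only the efficiency guarantee uses the following conditions.

**Definition 1.** Let $M\ge1$ be an integer and let $\sigma,\gamma\in(0,1]$. A problem is *$(M,\sigma,\gamma)$-regular* if:

1. $|U_i(x)-U_i^{\rm out}|\le M$ and $\|h_i(x)\|\le M$ for all $i$ and $x\in\mathcal X_i$, and $\|\bar c\|\le M$;
2. $\frac1I\sum_i\min_{x\in\mathcal X_i}u\cdot(h_i(x)-\bar c)\le-\sigma$ for every unit vector $u\in\mathcal P$;
3. $\mathrm{OPT}\ge\gamma I$.

Condition 2 is Slater's condition on a per-capita scale. With only inequalities, it holds if some action profile leaves slack $\sigma I$ in every constraint. It excludes resources that the designer lacks and only a few agents can supply.

## V. The ReDeNUM Mechanism

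### A. Standby Options

An *option* $(Q,\pi)$ consists of a closed cube $Q\subset\mathbb R^N$ and a tax $\pi$. If its holder is *called*, she picks any budget in $Q$ and pays $\pi$. Otherwise her budget and tax are zero.

The option is *acceptable* to agent $i$ if $\max_Qv_i\ge\pi$. By concavity, the scaled option $(sQ,s\pi)$ is then acceptable to her for every $s\in(0,1]$.

*Grid $k$* consists of the options $(a+[0,1/k]^N,\pi)$ in which $\pi$ and the coordinates of $a$ are multiples of $1/k$ in $[-k,k]$. List grids $1,2,\dots$ consecutively as $o_1,o_2,\dots$, and put
$$m=\lceil I^{1/4}\rceil,\qquad\varepsilon=2^{-m}.$$
The designer offers $o_j$ to $\lfloor m^2/j^2\rfloor$ agents. For each $\ell=1,\dots,2m$, she offers $o_j$ scaled by $2^{-\ell}$ to $\lfloor m/j^2\rfloor$ further agents. The total number of offers is $I_0<5m^2$. The agents who accept form the *reserve*.

**Definition 2.** The reserve *covers* $R$ if, for every $z$ with $D(z)\le R$, the designer has an adaptive rule for calling holders, each at most once, such that whatever budgets they pick,
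$$z+\sum_{i\text{ called}}y_i-I_0\bar c\ \text{ is $\varepsilon$-feasible},\qquad\sum_{i\text{ called}}\pi_i\ge0.$$

Coverage depends only on the public answers.

### B. Formal Mechanism Design

**Mechanism 1 (ReDeNUM).** Fix an order of the agents. If $I\le I_0+1$, all budgets and taxes are zero. Otherwise:

- **Reserve.** Make the offers to the first $I_0$ agents. Let $R$ be the largest covered integer in $[1,I]$. If there is none, all budgets and taxes are zero.
- **Trading.** Define
$$C(z)=\frac{R\,D(z)^2}{R^2-D(z)^2}\ \text{ if }D(z)<R,\qquad C(z)=+\infty\ \text{ otherwise}.$$
Put $z_0=0$. The next $T=I-I_0-1$ agents trade in turn. Trader $t$ picks a budget $y_t$ such that $z_t=z_{t-1}-\bar c+y_t$ satisfies $D(z_t)<R$. She pays $C(z_t)-C(z_{t-1}-\bar c)$. Her budget and tax are final.
- **Settlement.** Run the calling rule of Definition 2 from $z_T$. The last agent gets budget zero and receives the sum of all other taxes.

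The prescribed strategy accepts exactly the acceptable options and picks a payoff-maximizing budget when asked. For a trader, this means maximizing $U_i(x)-C(z_{t-1}-\bar c+h_i(x))$ over $\mathcal X_i$ and announcing $h_i(x)$. This is a local convex program, and it attains its maximum.

### C. Incentive Analysis

**Theorem 1.** *For every order of the agents and all types of Section IV-A, the ReDeNUM Mechanism satisfies (E2)–(E4), and (T1) with $\varepsilon\le2^{-I^{1/4}}$. In particular, it is weakly group-strategyproof.*

*Proof.* Since $-\bar c\in\mathcal K$, (1) gives $C(z-\bar c)\le C(z)$. Hence every trader can take budget zero at tax zero, and the traders' taxes sum to at least $C(z_T)-C(0)\ge0$. Definition 2 then gives (T1) and shows that the last agent receives a nonnegative amount. Property (E3) holds by construction.

When a trader or a called holder moves, her move fixes her payoff, so a best move is obviously dominant. An agent offered an acceptable option gets at least 0 by accepting and exactly 0 by declining. An agent offered an unacceptable option gets 0 by declining and at most 0 by accepting. The last agent never moves. This proves (E4) and (E2). ∎

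## VI. Efficiency of the ReDeNUM Mechanism

Put $\kappa=2NM/(\sigma\gamma)$. From here on, the constants in $O(\cdot)$ are absolute.

**Theorem 2.** *For every $(M,\sigma,\gamma)$-regular problem, the ReDeNUM Mechanism with a uniformly random order satisfies*
$$\mathbb E\sum_iv_i(y_i)\ \ge\ \mathrm{OPT}-\kappa^{O(N)}\sqrt I.$$

*Proof Sketch:* With high probability, the reserve contains a small, rounded copy of the optimal allocation. Calling it earns money and creates little imbalance. The money pays other holders to remove the imbalance, first at full scale and then at geometrically smaller scales. Thus $R$ is at least of order $\sqrt I$. The market maker then loses $O(1/R)$ per trader, apart from sampling errors that sum to order $\sqrt I$. Appendix A gives the complete proof. ∎

If types are independent and identically distributed, a fixed order is already uniformly random given the multiset of types. The mechanism can then be deterministic.

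## VII. Impossibility Results

Both results concern problems with only inequality constraints, where (T1) means exact feasibility. Both allow randomized mechanisms in the sense of Section IV-B.

### A. The Number of Agents

**Theorem 3.** *There is a constant $c_0>0$ such that the following holds for all large $I$ divisible by 3. On one link of capacity $2I/3$, every feasible mechanism satisfying (E4) has expected loss at least $c_0\sqrt I$ on some $(10,2/3,1)$-regular problem.*

*Proof Sketch:* Most agents need 0, 1, or 2 units, and their total determines whether the efficient price is high or low. About $\sqrt I$ agents have demands that depend on this price. Under (E4), the mechanism cannot tell all three needs of an agent apart without committing to a wrong budget for one of her types at one of the two prices. Many of these commitments occur while the price is still uncertain. Appendix B gives the complete proof. ∎

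### B. The Number of Resources

**Theorem 4.** *Let $N$ be even and large, with only inequality constraints and $c=0$. There is a type distribution such that, for $I$ independent agents:*

1. *the problem is $(\lceil2\sqrt N\rceil,1/40,1/2)$-regular with probability at least $1-Ne^{-I/3200}$;*
2. *every feasible mechanism that satisfies (E2), (E4), and $\sum_i\pi_i\ge0$ for all types of Section IV-A creates a positive gain with probability at most $2Ie^{-N/100}$.*

*Proof.* See Appendix C. ∎

For $I=\lfloor e^{N/200}\rfloor$, every such mechanism therefore loses at least $I/4$ on some regular problem. Here $\kappa$ is polynomial in $N$. So the factor $e^{O(N\log N)}$ in Theorem 2 cannot be replaced by $e^{o(N)}$.

## VIII. Conclusions

A small reserve of standby contracts lets a designer without resources make firm offers. This gives weak group-strategyproofness, voluntary participation, and budget balance with private utilities and constraints. On regular problems with a fixed number of constraints, the loss is $O(\sqrt I)$, which is the best order under obvious strategyproofness.

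Three questions remain. We do not know whether the exponentially small tolerance on equalities can be removed. We have not bounded the running time of the coverage test. Finally, our lower bounds use (E4), so mechanisms that are only weakly group-strategyproof might do better.

## Appendix A: Proof of Theorem 2

We use two facts about a uniformly random subset of $r$ agents [23].

- The fraction of its members with a given property is below the population fraction by $t$ or more with probability at most $e^{-2rt^2}$.
- The variance of a mean over the subset is at most $1/r$ times the population variance.

Put
$$\eta=\frac{\sigma\gamma}{100M},\qquad k=\Big\lceil\frac{\sqrt N}{\eta}\Big\rceil,\qquad J=k(2k^2+1)^{N+1},\qquad\rho=\frac{\eta}{3MJ}.$$
Every option of grid $k$ has index at most $J$, and its cube has diameter at most $\eta$. These cubes cover $[-M,M]^N$. Both $J$ and $1/\rho$ are $\kappa^{O(N)}$. Call an option of grid $k$ *popular* if it is acceptable to at least $\rho I$ agents.

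Below, "$m$ is large" means $m\ge m_0$ for a suitable $m_0=\kappa^{O(N)}$. We may assume this. Otherwise the gain is nonnegative by (E2) and (E3), so the loss is at most $MI\le Mm_0^2\sqrt I$.

Fix an optimal action profile $x^*$. Put $y_i^*=h_i(x_i^*)$ and $w_i=U_i(x_i^*)-U_i^{\rm out}$, so that $v_i(y_i^*)\ge w_i$.

### 1. Options that reduce an imbalance

**Lemma 1.** *For every unit vector $u\in\mathcal P$, there is a popular option $(Q,-M)$ such that all $y\in Q$ satisfy $u\cdot(y-\bar c)\le-\sigma/2$ and $\|y-\bar c\|\le3M$.*

*Proof.* The minima in condition 2 of Definition 1 are at least $-2M$ and average at most $-\sigma$. So at least a $\sigma/(8M)$ fraction of agents have an influence $y=h_i(x)$ with $u\cdot(y-\bar c)\le-3\sigma/4$. Some cube $Q$ of grid $k$ contains such an influence for at least a $\sigma/(8MJ)\ge\rho$ fraction of agents. Their values there are at least $-M$, so $(Q,-M)$ is popular. Both bounds follow because $Q$ has diameter at most $\eta\le\sigma/4$. ∎

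### 2. Coverage of the reserve

Put
$$B=\frac{\rho m^2}{8J^2},\qquad d_0=\frac{18M^2}{\sigma},\qquad q=\frac{4d_0}{\sigma}+1.$$
Let $\mathcal E$ be the event that every popular option has at least $2B$ holders, and each of its $2m$ scaled copies has at least $q$ holders.

For large $m$, a popular option is offered to at least $m^2/(2J^2)$ agents, and each scaled copy to at least $m/(2J^2)$. The event $\mathcal E$ holds if at least a $\rho/2$ fraction of each group accepts. Using $e^{-x}\le6/x^3$,
$$\Pr(\mathcal E^c)\le3mJ\,e^{-\rho^2m/(4J^2)}\le\kappa^{O(N)}/m^2.\tag{3}$$

**Lemma 2.** *For large $m$, on $\mathcal E$ the reserve covers $\eta B$.*

*Proof.* Let $D(z)\le\eta B$, and let $\mathbf 1_\le$ be the indicator vector of the inequality coordinates. We track
$$\tilde z=z+\varepsilon\mathbf 1_\le+\sum_{i\text{ called}}(y_i-s_i\bar c),$$
where $s_i\le1$ is the scale of holder $i$'s option. Initially $D(\tilde z)\le\eta B+\sqrt N\le2\eta B$.

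*Step 1: raising money.* Assign to each of the $I$ agents an option of grid $k$ whose cube contains $y_i^*$ and whose tax is $\lfloor kw_i\rfloor/k$. This option is acceptable to her. Let $\lambda_o$ be the fraction of agents assigned option $o$.

If $\lambda_o\ge\rho$, then $o$ is popular, and we call $n_o=\lfloor B\lambda_o\rfloor$ of its holders. Otherwise put $n_o=0$. For large $m$,
$$\sum_o(B\lambda_o-n_o)\le BJ\rho+J\le\frac{2\eta B}{3M}.$$
The assigned taxes lie in $[-M,M]$ and average at least $\gamma-\eta$. So these calls collect at least $(\gamma-2\eta)B$.

Let $\bar y_o$ be the mean of $y_i^*$ over the agents assigned $o$. A holder of $o$ picks a budget within $\eta$ of $\bar y_o$, and $\|\bar y_o-\bar c\|\le2M$. Hence the change in $\tilde z$ is within $3\eta B$ of
$$B\sum_o\lambda_o(\bar y_o-\bar c)=\frac BI\Big(\sum_iy_i^*-c\Big)\in\mathcal K.$$
By (1), we now have $D(\tilde z)\le5\eta B$.

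*Step 2: removing the imbalance.* While $d=D(\tilde z)>\varepsilon$, let $s$ be the largest of $1,2^{-1},\dots,2^{-2m}$ with $sd_0\le d$. It exists because $d_0\le2^m$ for large $m$. Take the option of Lemma 1 for $u=e(\tilde z)/d$, and call a holder of its copy at scale $s$. Whatever she picks, (1) shows that the new distance $d'$ satisfies
$$d'^2\le d^2-s\sigma d+9M^2s^2\le d^2-\frac{s\sigma d}2\le\Big(d-\frac{s\sigma}4\Big)^2.$$

Scale 1 is therefore used at most $20\eta B/\sigma=\gamma B/(5M)\le B$ times. A scale $s<1$ is used only while $sd_0\le d<2sd_0$, hence at most $q$ times. So enough holders are available, and the process stops.

Step 2 pays out at most $\gamma B/5+Mq$. For large $m$, this is less than Step 1 collected. Finally, $D(\tilde z)\le\varepsilon$ and $\sum_is_i\le I_0$ imply the $\varepsilon$-feasibility required by Definition 2. ∎

The designer does not need $x^*$ to run the mechanism. The lemma shows that a successful calling rule exists, and this depends only on which options were accepted.

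### 3. The trading phase

Put $g_0=\sqrt{\sigma\rho/(12M)}\le1/2$. On $\mathcal E$, for large $m$,
$$R\ge\lfloor\eta B\rfloor\ge\max\{16M/g_0,\ 45M^2/\sigma\}.\tag{4}$$

Let $S_t$ be the set of agents not yet approached just before trader $t$. Define:

- $\alpha_t$, the absolute difference between the means of $w_i$ over $S_t$ and over all agents;
- $\beta_t$, the norm of the corresponding difference for $y_i^*$;
- $\chi_t$, the indicator that some popular option is acceptable to less than a $\rho/2$ fraction of $S_t$.

Let $G_t=v(y_t)-C(z_t)+C(z_{t-1})$, where $v$ is trader $t$'s valuation.

**Lemma 3.** *Given any history before trader $t$ on which (4) holds, the expectation of $G_t$ is at least*
$$\frac{\mathrm{OPT}}I-\alpha_t-\frac{2\beta_t}{g_0^2}-M\chi_t-\frac{132M^2}{g_0^3R}.$$

*Proof.* The trader is uniform in $S_t$, and her choice maximizes $G_t$. Write $z=z_{t-1}$ and $g=1-D(z)^2/R^2$, so that $C(z)=R/g-R$.

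*Case 1: $g\ge g_0$.* Compare her choice with $y_i^*$. Put
$$\xi=y_i^*-\bar c,\qquad\Delta=\frac{2e(z)\cdot\xi+\|\xi\|^2}{R^2}.$$
Then $|\Delta|\le8M/R\le g_0/2$. By (1), the budget $y_i^*$ is available, and
$$C(z+\xi)-C(z)\le\frac R{g-\Delta}-\frac Rg=\frac{R\Delta}{g^2}+\frac{R\Delta^2}{g^2(g-\Delta)}.$$
The last term is at most $128M^2/(g_0^3R)$. The mean of $\xi$ over all agents lies in $\mathcal K$, and $e(z)\in\mathcal P$. So the mean of $R\Delta$ over $S_t$ is at most $2\beta_t+4M^2/R$. Together with $v_i(y_i^*)\ge w_i$, this proves the bound.

*Case 2: $g<g_0$.* Budget zero shows that $G_t\ge0$. Since $\mathrm{OPT}/I\le M$, this suffices if $\chi_t=1$.

If $\chi_t=0$, apply Lemma 1 to $u=e(z)/D(z)$. With probability at least $\rho/2$, the trader has a budget $y$ in the resulting cube with value at least $-M$. As $D(z)>0.7R$, (1) and (4) give
$$D(z+y-\bar c)^2\le D(z)^2-\sigma D(z)+9M^2\le D(z)^2-\sigma R/2.$$
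This budget lowers $C$ by at least
$$\frac Rg-\frac R{g+\sigma/(2R)}\ge\frac\sigma{4g_0^2}=\frac{3M}\rho.$$
So the expectation of $G_t$ is at least $(\rho/2)(3M/\rho-M)\ge M$. ∎

### 4. Completing the proof

The set $S_t$ is a uniformly random subset of size $r=I-I_0-t+1$. The variance bound gives $\mathbb E\alpha_t,\mathbb E\beta_t\le M/\sqrt r$. With Markov's inequality and a union bound, it also gives $\mathbb E\chi_t\le J/(\rho\sqrt r)$. Moreover, $\sum_{r\le I}r^{-1/2}\le2\sqrt I$.

The event $\mathcal E$ is determined before trading, and on it $R\ge\sqrt I/\kappa^{O(N)}$. The traders' total value is $\sum_tG_t+C(z_T)\ge\sum_tG_t$. Lemma 3 therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot(\text{traders' total value})\big]\ge\Pr(\mathcal E)\,\frac TI\,\mathrm{OPT}-\kappa^{O(N)}\sqrt I.$$

The called holders' values are at least their taxes, whose sum is nonnegative. Outside $\mathcal E$, the total gain is nonnegative by (E2) and (E3). So the expected loss is at most
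$$MI\Pr(\mathcal E^c)+M(I_0+1)+\kappa^{O(N)}\sqrt I.$$
By (3) and $\sqrt I\le m^2\le4\sqrt I$, this is $\kappa^{O(N)}\sqrt I$. ∎

## Appendix B: Proof of Theorem 3

By averaging, it suffices to treat deterministic mechanisms on a random problem. Write $I=3n$, so the capacity is $2n$. All agents have $\mathcal X_i=[0,2]$ and $h_i(x)=x$. We may assume that all budgets are nonnegative, since otherwise the loss is infinite.

There are $n$ agents with utility $4\min\{x,1\}$ and $n$ agents with utility $\min\{x,1\}$. The other $n$ agents draw independently from nine types:

- six *elastic* types $[a,b,\mu]$, with integers $0\le a<b\le2$ and $\mu\in\{2,3\}$, each of probability $n^{-1/2}$, whose utility is $5\min\{x,a\}+\mu(\min\{x,b\}-a)^+$;
- three equally likely *rigid* types $[a]$, with $a\in\{0,1,2\}$, whose utility is $5\min\{x,a\}$. For these we put $b=a$.

Every realization is $(10,2/3,1)$-regular. Below, $i$ ranges over the $n$ random agents. Put $A=\sum_ia_i$ and $B=\sum_ib_i$.

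In the *high regime* $A>n$, price 4 clears the market, and we call $a_i$ agent $i$'s *target*. In the *low regime* $B<n$, price 1 clears the market, and her target is $b_i$. Let $r_i$ be the distance from $y_i$ to the target in these regimes, and 0 otherwise.

At a clearing price $p$, the loss is at least the sum of the agents' regrets $\max_y(v_i(y)-py)-(v_i(y_i)-py_i)$. All slopes of a random agent's utility differ from $p$ by at least 1. So the loss is at least $\sum_ir_i$.

A type of agent $i$ *misses* one of its targets at a node if it is consistent with the node, and every profile in the support that has this type and passes through the node gives her a budget more than $1/50$ from that target.

*Step 1: learning forces a miss.* Fix $i$ and $\theta_{-i}$. The *trunk* is the longest initial segment of play shared by two rigid types of $i$. If it ends at a leaf, one of those two types misses its target at that leaf.

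Otherwise, let $g(\tau)$ be the first node off the trunk in the play of type $\tau$. Its parent is a trunk node at which $i$ moves. The three rigid types have distinct nodes $g$. We claim that some type $\tau$ misses a target at $g(\tau)$.

Suppose not. For each type $\tau$ and each of its targets $y$, choose a profile through $g(\tau)$ that gives type $\tau$ a budget within $1/50$ of $y$. Let $\pi(\tau,y)$ be her tax there. Values are 5-Lipschitz. So whenever $g(\tau)\ne g(\tau')$, (2) gives
$$v_\tau(y)-\pi(\tau,y)\ge v_\tau(y')-\pi(\tau',y')-\tfrac15.\tag{5}$$

For each of the following pairs, adding (5) to its reverse would give $-1\ge-2/5$:

- $([a,b,3],a)$ and $([a,b,2],b)$;
- $([0,2,3],0)$ and $([0,1,2],1)$;
- $([1,2,3],1)$ and $([0,2,2],2)$.

Hence all six elastic types have the same node $g$. Two rigid types $[a]$ and $[b]$, with $a<b$, have nodes different from it. Add (5) around the cycle
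$$([a],a)\to([a,b,3],a)\to([b],b)\to([a,b,2],b)\to([a],a).$$
The taxes cancel, leaving $2(b-a)\ge3(b-a)-4/5$. This contradiction proves the claim.

*Step 2: many trunks end while the regime is uncertain.* Call a node *uncertain* if, conditional on reaching it, each of the events $A>n+2$ and $B<n-2$ has probability at least $c_1$. The absolute constant $c_1>0$ is chosen below. Let $H_i$ be the event that all nodes of $i$'s trunk are uncertain. It depends only on $\theta_{-i}$.

For large $n$, each rigid type has probability at least $0.3$. So with probability at least $0.6$, agent $i$'s trunk is an initial segment of the actual play. Consequently, with probability at least $0.2$, this holds for at least $n/2$ agents.

Both $A$ and $B$ have mean $n+O(\sqrt n)$ and variance at most $n$. By Doob's maximal inequality, with probability at least $0.9$ their conditional means stay within $O(\sqrt n)$ of $n$ along the whole play.

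Both events hold with probability at least $0.1$. In that case, take the $\lfloor n/4\rfloor$ shortest of the trunks that lie on the actual play. At each of their nodes, at least $n/4$ agents have two consistent rigid types, each with conditional probability at least $0.3$. Types are conditionally independent at a node, so the conditional variances of $A$ and $B$ are at least $0.09\,n/4$.

By the Berry–Esseen theorem, their conditional distribution functions are within $O(n^{-1/2})$ of normal ones. Hence these nodes are uncertain for a suitable $c_1$ and large $n$. We conclude that
$$\sum_i\Pr(H_i)\ge0.1\lfloor n/4\rfloor.\tag{6}$$

*Step 3: each miss has a cost.* Agent $i$'s own moves do not change the conditional law of $\theta_{-i}$, and her type changes $A$ and $B$ by at most 2. So on $H_i$, Step 1 gives a type $\tau$, a regime, and a node in the play of $(\tau,\theta_{-i})$ with two properties:

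- type $\tau$ misses that regime's target at the node;
- given the node and $\theta_i=\tau$, the regime has probability at least $c_1$.

There are 18 pairs of a type and a regime. For one of them, the play of $(\tau,\theta_{-i})$ reaches such a node with probability at least $\Pr(H_i)/18$. Conditioning on the first such node gives
$$\mathbb E\,r_i\ge\frac1{\sqrt n}\cdot\frac{\Pr(H_i)}{18}\cdot\frac{c_1}{50}.$$
Summing over $i$ and using (6) proves the theorem. ∎

## Appendix C: Proof of Theorem 4

Write $N=2d$ and $f(x)=x-x^2/2$. For $a\in\{\pm1\}^d$, put $\phi(a)=(a,-a)-\frac1{20}\mathbf 1$.

- The *basic type* $a$ has $\mathcal X=[0,1]$, utility $f(x)$, and influence $x\phi(a)$.
- The *double type* $(a,b)$, defined when $a\cdot b\ge-d/2$, has $\mathcal X=[0,1]^2$, utility $2f(x_1)+2f(x_2)$, and influence $x_1\phi(a)+x_2\phi(b)$.

All these types have outside option zero. The distribution in the theorem is uniform on the basic types.

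By Hoeffding's inequality, $\|\frac1I\sum_ia_i\|_\infty\le1/40$ with probability at least $1-Ne^{-I/3200}$. In that event, the actions $x_i=1$ leave slack $I/40$ on every resource and yield $I/2$. This proves part 1.

For part 2, we may assume that the mechanism is deterministic and that $I\le e^{d/50}$.

**Lemma 4.** *Let $d$ be large. Take at most $e^{d/50}$ sets $S_j\subseteq\{\pm1\}^d$, each of density at least $e^{-d/50}$, and let $a\cdot b\ge-d/2$. Then there are $s\in\{\pm1\}^d$ and $a_j\in S_j$ such that $s\cdot a$, $s\cdot b$, and all $s\cdot a_j$ exceed $d/20$.*

*Proof.* Let $s$ be uniform. By McDiarmid's inequality [24], the Hamming distance from $s$ to $S_j$ deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-2t^2/d}$. This distance is zero with probability at least $e^{-d/50}$, so its mean is at most $d/10$. It is therefore below $0.45d$ except with probability $e^{-0.245d}$. When it is below $0.45d$, some $a_j\in S_j$ has $s\cdot a_j>d/10$. The total failure probability is at most $e^{-0.225d}$.

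The vectors $a$ and $b$ agree in at least $d/4$ coordinates. Fix $\lceil d/10\rceil$ of these. With probability at least $e^{-0.07d}/2$, the vector $s$ agrees with $a$ on all the fixed coordinates. Independently, with probability at least $1/2$ for large $d$, the other coordinates contribute more than $-d/20$ to both $s\cdot a$ and $s\cdot b$. Since $e^{-0.07d}/4>e^{-0.225d}$, a suitable $s$ exists. ∎

The lemma blocks all trade, for the following reason. If $x_l\ge0$ and $\sum_lx_l\phi(a_l)\le0$, then $\|\sum_lx_la_l\|_\infty\le\frac1{20}\sum_lx_l$. Taking the inner product with $s$ shows that
$$s\cdot a_l>d/20\ \text{ for all }l\quad\Longrightarrow\quad x_l=0\ \text{ for all }l.\tag{7}$$

A basic type of agent $j$ is *dead* at a node if it is consistent with the node and has value zero at every profile through the node in which $j$ has that type. Agent $j$ is *pinned* at a node if she has no dead type and her consistent basic types have density below $e^{-d/50}$. Nobody is pinned at the root.

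*Step 1: trade requires a pinned agent.* Consider a leaf at which nobody is pinned. Give each agent a dead type if she has one. Otherwise, give her a consistent basic type chosen by Lemma 4.

By (E2), every agent has an action within her budget. Choose an optimal one. Dead types choose zero, and by feasibility and (7), so does everyone else. Thus $y_j\ge0$ for all $j$, and $\sum_jy_j\le0$ forces all budgets to be zero. So the leaf creates no gain.

*Step 2: agents are rarely pinned.* Fix $j$ and basic types $\theta_{-j}$. Let $E$ be the set of basic types $a$ such that the play of $(a,\theta_{-j})$ has a first node $\nu(a)$ with a pinned agent, and $j$ is pinned there.

Suppose that $a,b\in E$ satisfy $\nu(a)\ne\nu(b)$ and $a\cdot b\ge-d/2$. Neither of these nodes precedes the other, so the two plays separate before anybody is pinned. Give $j$ the double type $(a,b)$. Her play against $\theta_{-j}$ separates from one of those two plays, say that of $a$, at a node $\nu$ where she moves and nobody is pinned.

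For each other agent, choose a type that is dead at $\nu$ if possible. Otherwise, choose a type consistent with $\nu$ by Lemma 4, applied with $a$ and $b$. The resulting profile passes through $\nu$. As in Step 1, all actions and values are zero. By (E2), no tax is positive. There is no deficit, so all taxes are zero. The double type's payoff is therefore 0.

On the other hand, $a$ is not dead at $\nu(a)$. So some profile through $\nu(a)$ gives type $a$ a budget $y$ with $v_a(y)>0$. By (E2), its tax is at most $v_a(y)$. The double type values $y$ at $2v_a(y)$ or more, so this outcome would give her a positive payoff. This contradicts (2).

Now fix any $a\in E$. Every $b\in E$ is either consistent with $\nu(a)$ or satisfies $a\cdot b<-d/2$. Hence $E$ has density at most $e^{-d/50}+e^{-d/8}\le2e^{-N/100}$. A union bound over $j$, together with Step 1, proves part 2. ∎
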